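\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\varepsilon}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\vr{\mathbf{r}}
\def\ve{\mathbf{e}}
\def\bz{\boldsymbol{\zeta}}
\def\ox{\overline{\mathbf{x}}}
\def\oy{\overline{\mathbf{y}}}
\def\ow{\overline{\mathbf{w}}}
\def\oz{\overline{\boldsymbol{\zeta}}}
\def\bx{\breve{\mathbf{x}}}

\title{A Short Convergence Proof for Distributed Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Swenson, Kar, Poor, and Moura that consensus+innovations annealing converges to the global minima of a nonconvex objective. A change of variable cancels the gradient noise. Second moments then suffice to compare the algorithm, by one change of measure, with a Langevin diffusion at fixed temperature. No result from stochastic approximation or from the theory of simulated annealing is invoked. The cooling condition of the original statement omits a factor equal to the number of agents. The original proof also needs this factor, and an example shows that the statement is false without it.
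\end{abstract}

\section{Introduction}
In this paper we revisit the convergence of annealing over a network. Each of $N$ agents knows a smooth function $U_n:\R^d\to\R$, and together they seek a global minimizer of $U=\frac1N\sum_{n}U_n$. Swenson, Kar, Poor, and Moura \cite{SKPM} proposed the iteration
\begin{equation}\label{eq:update}
\x_n(t+1)=\x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\big(\x_n(t)-\x_l(t)\big)-\alpha_t\big(\nabla U_n(\x_n(t))+\bz_n(t)\big)+\gamma_t\w_n(t),
\end{equation}
in which $\Omega_n(t)$ is the neighborhood of agent $n$ in a random graph, $\bz_n(t)$ is gradient noise, and $\w_n(t)$ is injected Gaussian noise. Their main theorem \cite[Theorem~2]{SKPM} says that every $\x_n(t)$ converges in law to the zero-temperature limit of the Gibbs measures of $U$.

The proof in \cite{SKPM} has three layers. Two pathwise lemmas from \cite{KMP} yield an almost sure consensus rate. Egorov's theorem and a truncated process turn that rate into conditional moment bounds. These bounds allow an appeal to the Gelfand--Mitter theorem \cite{GM}, which in turn rests on the large deviations analysis of Chiang, Hwang, and Sheu \cite{CHS}.

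Our contribution is a proof that needs none of these layers. The key observation is that adding a multiple of the running mean of the gradient noise to the network average cancels that noise exactly. What remains is centralized annealing with a \emph{predictable} error of polynomially small mean square. One use of Girsanov's theorem then removes this error, the time discretization, and the variation of the temperature all at once. The resulting diffusion mixes by a Poincar\'e inequality, which we also prove. The only results quoted are textbook facts.

The statement in \cite{SKPM} needs one correction. Its cooling condition is printed as $c_\gamma^2/c_\alpha>C_0$ (the constants are defined in Section~\ref{sec:tech}). However, \cite{GM} is applied there to the network average, whose injected noise has covariance $I_d/N$ and not $I_d$. The condition that this application requires is therefore $c_\gamma^2/(Nc_\alpha)>C_0$. We prove the theorem in this entire range (Theorem~\ref{th:main}) and show that the version without $N$ is false (Example~\ref{ex:N}).

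\bigskip
\noindent\textbf{Related Work}.
Of the later treatments of \eqref{eq:update}, reference \cite{SKPM2} refers to \cite{SKPM} for the proof, and \cite{SSP} changes the hypotheses on the $U_n$ but keeps the same three layers. For centralized annealing with exact gradients, \cite{TZ} obtains rates from sharp log-Sobolev estimates, assuming nondegenerate critical points.

Most of our ingredients have precedents. Freezing the temperature on a final window, and the exponent $2/3$ that limits its length, go back to \cite{CHS}. The closest recent argument is that of Wang and Zhu \cite{WZ}. They compare annealing with a frozen reflected diffusion by a time change and a change of drift, in a centralized setting with exact gradients and structural hypotheses on the wells. Girsanov bounds for discretized Langevin dynamics are used in \cite{Dal,RRT}. Lemma~\ref{lm:poincare} is a form of the spectral gap estimate of Holley, Kusuoka, and Stroock \cite{HKS} (see \cite{Miclo} for $\R^d$). We prove it by their path method, with a tail estimate in the spirit of \cite{BBCG}. Mean-square consensus bounds like Lemma~\ref{lm:consensus} appear in \cite{PBGG}, and the correction in Lemma~\ref{lm:z} is akin to the perturbed state method of \cite{KY}. What we add is this explicit correction and the short route from it to the theorem.

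\bigskip
\noindent\textbf{Organization}.
Section~\ref{sec:alg} puts the algorithm in vector form. Section~\ref{sec:inter} states the assumptions and proves four short lemmas. Section~\ref{sec:main} proves the theorem and gives the example.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\|Y\|_2=(\E|Y|^2)^{1/2}$ for a random vector $Y$. We write $\mu(f)=\int f\,d\mu$. A bar over a vector denotes its average over agents, as in $\ox_t=\frac1N\sum_n\x_n(t)$. The positive constants $c,C$ may change from line to line. They never depend on time, on the inverse temperature $b$, or on a test function.

\section{Algorithm}\label{sec:alg}
Let $\x_t,\bz_t,\w_t,\mathbf{g}_t\in\R^{Nd}$ stack the vectors $\x_n(t)$, $\bz_n(t)$, $\w_n(t)$, and $\nabla U_n(\x_n(t))$. Let $L_t$ be the Laplacian of the simple undirected graph in use at time $t$. Then \eqref{eq:update} reads
\begin{equation}\label{eq:vec}
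\x_{t+1}=(I-\beta_tL_t\otimes I_d)\x_t-\alpha_t(\mathbf{g}_t+\bz_t)+\gamma_t\w_t,
\end{equation}
with $\x_0$ deterministic. The columns of $L_t$ sum to zero, so
\begin{equation}\label{eq:avg}
\ox_{t+1}=\ox_t-\alpha_t\Big(\frac1N\sum_n\nabla U_n(\x_n(t))+\oz_t\Big)+\gamma_t\ow_t .
\end{equation}
The history before step $t$ is $\cH_t=\sigma(L_k,\bz_k,\w_k:k<t)$.

\section{Intermediate Results}\label{sec:inter}
Section~\ref{sec:tech} lists the assumptions and proves a Poincar\'e inequality. Section~\ref{sec:cons} reduces the network to a single recursion. Section~\ref{sec:classical} recalls the two facts about diffusions that we use.

\subsection{Technical Results}\label{sec:tech}
The following assumptions are in force throughout.

\begin{assumption}\label{a:lip}
Each $U_n$ is $C^2$, each $\nabla U_n$ is Lipschitz, and each $\nabla U_n-\nabla U$ is bounded.
\end{assumption}

\begin{assumption}\label{a:diss}
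We have $\min U=0$, and $\langle x,\nabla U(x)\rangle\ge c|x|^2-C$ for all $x$.
\end{assumption}

These two assumptions give $c|x|^2-C\le U(x)\le C(1+|x|^2)$. In particular, the Gibbs probability measure $\mu_b(dx)\propto e^{-bU(x)}dx$ is defined for every $b>0$.

\begin{assumption}\label{a:pi}
As $b\to\infty$, $\mu_b$ converges weakly to a probability measure $\pi$.
\end{assumption}

\begin{assumption}\label{a:graph}
The $L_t$ are i.i.d., $L_t$ is independent of $\cH_t$, and the second smallest eigenvalue $\lambda$ of $\E L_t$ is positive.
\end{assumption}

\begin{assumption}\label{a:noise}
We have $\E[\bz_t\mid\cH_t]=0$ and $\E[|\bz_t|^2\mid\cH_t]\le C$. The vector $\w_t$ is standard Gaussian in $\R^{Nd}$ and independent of $\cH_t$.
\end{assumption}

\begin{assumption}\label{a:weights}
There are $c_\alpha,c_\beta,c_\gamma>0$ and $\tau_\beta\in(0,1/2)$ such that, for all large $t$,
\[
\alpha_t=c_\alpha/t,\qquad \beta_t=c_\beta t^{-\tau_\beta},\qquad \gamma_t=c_\gamma(t\log\log t)^{-1/2}.
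\]
\end{assumption}

\begin{remark}\label{rem:ass}
Assumptions 1--11 of \cite{SKPM} imply ours. (We read the independence of the Gaussian vectors there as joint independence, as its proof does.) Only the inequality in Assumption~\ref{a:diss} is not listed there. It follows from their conditions
\[
\liminf_{|x|\to\infty}\frac{|\nabla U(x)|}{|x|}>0,\qquad
\liminf_{|x|\to\infty}\Big\langle\frac{\nabla U(x)}{|\nabla U(x)|},\frac{x}{|x|}\Big\rangle\ge\Big(\frac{4d-4}{4d-3}\Big)^{1/2}.
\]
For $d=1$, note that the inner product is $\pm1$ and hence eventually $1$. As in \cite{SKPM}, the variables $L_t,\bz_t,\w_t$ of a given step may depend on one another.
\end{remark}

The constant $C_0$, which \cite{SKPM} takes from \cite{GM}, is
\begin{equation}\label{eq:C0}
C_0=\frac32\sup_{x,y\in S}\big(V(x,y)-2U(y)\big),\qquad
V(x,y)=\lim_{T\to\infty}\inf_\psi\frac12\int_0^T|\dot\psi+\nabla U(\psi)|^2ds .
\end{equation}
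Here $S=\{\nabla U=0\}$, and $\psi$ ranges over absolutely continuous paths from $x$ to $y$. The set $S$ is compact and a path can rest at $y\in S$ at no cost, so $0\le C_0<\infty$.

\begin{lemma}[Poincar\'e Inequality]\label{lm:poincare}
Let $h>C_0/3$. For all large $b$ and all $f\in C_c^\infty(\R^d)$,
\[
\operatorname{Var}_{\mu_b}(f)\le Cb\,e^{hb}\,\mu_b(|\nabla f|^2).
\]
\end{lemma}
\begin{proof}
Fix a zero $x_*$ of $U$. Given $x\in\R^d$, let $O$ be the connected component of $\{U<U(x)+h\}$ that contains $x$. We claim that $x_*\in O$. The set $O$ is bounded and $U=U(x)+h$ on its boundary, so $U$ attains its minimum over $O$ at a critical point $y\in O$. By \eqref{eq:C0}, $V(y,x_*)<2h$, so some path $\psi$ from $y$ to $x_*$ has action less than $2h$. Since $\frac12|\dot\psi+\nabla U(\psi)|^2\ge2\frac{d}{ds}U(\psi)$, we have $U<U(y)+h\le U(x)+h$ along $\psi$. This proves the claim.

Fix a ball $B$ centered at $x_*$ on which $U\le h$. Let $g$ be $f$ minus its Lebesgue mean over $B$, and put $\cE=\int|\nabla f|^2e^{-bU}$. The ordinary Poincar\'e inequality on a ball gives
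\[
\int_Bg^2\le C\int_B|\nabla f|^2\le Ce^{hb}\cE .
\]
By the claim, a polygonal path $\phi:[0,1]\to O$ joins $x_*$ to $x$. Choose $\rho>0$, less than the radius of $B$, such that $U(\phi(s)+v)\le U(x+v)+h$ for all $s$ and all $|v|<\rho$. By Cauchy--Schwarz,
\[
g(x+v)^2\le2g(x_*+v)^2+C_x\int_0^1|\nabla f(\phi(s)+v)|^2ds .
\]
Multiplying by $e^{-bU(x+v)}\le1$ and integrating over $|v|<\rho$ yields $\int_{B(x,\rho)}g^2e^{-bU}\le C_xe^{hb}\cE$. Neither $\rho$ nor $C_x$ depends on $b$ or $f$. A finite cover therefore gives $\int_Kg^2e^{-bU}\le C_Ke^{hb}\cE$ for each compact $K$.

Finally, $\operatorname{div}(xg^2e^{-bU})$ has integral zero, so
\[
\int\big(b\langle x,\nabla U\rangle-d\big)g^2e^{-bU}=2\int g\langle x,\nabla f\rangle e^{-bU}\le\int|x|^2g^2e^{-bU}+\cE .
\]
By Assumption~\ref{a:diss}, there is a fixed closed ball $K$ with $b\langle x,\nabla U\rangle-d-|x|^2\ge1-Cb\mathbf 1_K$ for all large $b$. Hence
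\[
\int g^2e^{-bU}\le\cE+Cb\int_Kg^2e^{-bU}\le Cbe^{hb}\cE .
\]
Since $\operatorname{Var}_{\mu_b}(f)\le\mu_b(g^2)$, the lemma follows.
\end{proof}

\subsection{Consensus}\label{sec:cons}
Consensus is needed only in mean square. Put $\eta=1/2-\tau_\beta>0$. Every $\x_t$ is square integrable, by induction in \eqref{eq:vec}.

\begin{lemma}[Mean-Square Consensus]\label{lm:consensus}
For each $n$ and $t\ge1$, $\|\x_n(t)-\ox_t\|_2\le Ct^{-\eta}$.
\end{lemma}
\begin{proof}
Let $\Pi=(I_N-\frac1N\mathbf 1\mathbf 1^\top)\otimes I_d$ and $\bx_t=\Pi\x_t=\x_t-\mathbf 1\otimes\ox_t$. The spectrum of $L_t$ lies in $[0,N]$, so $(I-\beta_tL_t)^2\preceq I-\beta_tL_t$ for large $t$. By Assumption~\ref{a:graph},
\[
\E\big[|(I-\beta_tL_t\otimes I_d)\bx_t|^2\mid\cH_t\big]\le(1-\lambda\beta_t)|\bx_t|^2 .
\]
By Assumption~\ref{a:lip}, $|\Pi\mathbf g_t|\le|\mathbf g_t-\mathbf 1\otimes\nabla U(\ox_t)|\le C(1+|\bx_t|)$. Apply $\Pi$, which commutes with $L_t\otimes I_d$, to \eqref{eq:vec}. For $a_t=\|\bx_t\|_2$ and large $t$, the triangle inequality gives
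\begin{equation}\label{eq:a}
a_{t+1}\le(1-\lambda\beta_t/2)a_t+C\alpha_t(1+a_t)+C\gamma_t\le(1-ct^{-\tau_\beta})a_t+Ct^{-1/2}.
\end{equation}
With these last constants, suppose that $A\ge2C/c$, $t\ge4/c^2$, and $a_t\le At^{-\eta}$. Then
\[
a_{t+1}\le At^{-\eta}-(cA-C)t^{-1/2}\le A(t^{-\eta}-t^{-1})\le A(t+1)^{-\eta}.
\]
The lemma follows by induction from a fixed large time, with $A$ large enough to cover the times up to it.
\end{proof}

We now cancel the gradient noise. For $t\ge2$, define the \emph{corrected average}
\[
\z_t=\ox_t+c_\alpha\ve_t,\qquad \ve_t=\frac1{t-1}\sum_{k=1}^{t-1}\oz_k .
\]

\begin{lemma}[Corrected Average]\label{lm:z}
For large $t$,
\begin{equation}\label{eq:z}
\z_{t+1}=\z_t-\alpha_t\big(\nabla U(\z_t)+\vr_t\big)+\gamma_t\ow_t,
\end{equation}
where $\z_t$ and $\vr_t$ are $\cH_t$-measurable and
\[
\|\x_n(t)-\z_t\|_2\le Ct^{-\eta},\qquad\|\vr_t\|_2\le Ct^{-\eta},\qquad\|\z_t\|_2\le C .
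\]
\end{lemma}
\begin{proof}
The running mean obeys $c_\alpha\ve_{t+1}=c_\alpha\ve_t+\alpha_t(\oz_t-\ve_t)$. Adding this to \eqref{eq:avg} gives \eqref{eq:z} with
\[
\vr_t=\ve_t+\frac1N\sum_n\big(\nabla U_n(\x_n(t))-\nabla U_n(\z_t)\big).
\]
Martingale differences are orthogonal, so $\|\ve_t\|_2\le Ct^{-1/2}$. Lemma~\ref{lm:consensus} and the Lipschitz property now give the first two bounds. For the third, expand the square and use Assumption~\ref{a:diss}, the linear growth of $\nabla U$, and Young's inequality. For large $t$ this gives
\[
|\z_t-\alpha_t(\nabla U(\z_t)+\vr_t)|^2\le(1-c\alpha_t)|\z_t|^2+C\alpha_t(1+|\vr_t|^2).
\]
Since $\ow_t$ is centered and independent of $\cH_t$, and $\gamma_t^2\le C\alpha_t$, we get $\E|\z_{t+1}|^2\le(1-c\alpha_t)\E|\z_t|^2+C\alpha_t$. Thus $\E|\z_t|^2$ is bounded.
\end{proof}

\subsection{Classical Results: Mixing and Change of Measure}\label{sec:classical}
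The first fact is that a Poincar\'e inequality implies exponential mixing \cite[Section~4.2]{BGL}. Let $P^b_s$ be the transition semigroup of $dX_s=-\frac b2\nabla U(X_s)ds+dW_s$, which is reversible for $\mu_b$. If $\operatorname{Var}_{\mu_b}(f)\le\Lambda\,\mu_b(|\nabla f|^2)$ on $C_c^\infty(\R^d)$, then for all measurable $f$ with $|f|\le1$,
\begin{equation}\label{eq:mix}
\|P_s^bf-\mu_b(f)\|_{L^2(\mu_b)}\le e^{-s/(2\Lambda)} .
\end{equation}

The second is Girsanov's theorem \cite[Section~3.5]{KS}. Let $W$ be a Brownian motion for a filtration $(\cF_s)_{s\le T}$, and let $u$ be progressively measurable with $\int_0^T|u_s|^2ds$ bounded by a constant. Put
\[
M(u)=\exp\Big(-\int_0^T\langle u_s,dW_s\rangle-\frac12\int_0^T|u_s|^2ds\Big).
\]
Then $\E[M(u)\mid\cF_0]=1$, and $W+\int_0^\cdot u_sds$ is an $(\cF_s)$-Brownian motion under $M(u)\,d\P$. We use the following standard consequence.

\begin{lemma}\label{lm:girsanov}
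Let $\xi$ be $\cF_0$-measurable, and let $u$ be progressively measurable with $\E\int_0^T|u_s|^2ds\le\e^3$, where $0<\e\le1$. For every measurable functional $F$ with $|F|\le1$,
\[
\Big|\E F\Big(\xi,W+\int_0^\cdot u_sds\Big)-\E F(\xi,W)\Big|\le4\e .
\]
\end{lemma}
\begin{proof}
Set $u$ to zero once $\int_0^s|u|^2$ reaches $\e^2$. By Markov's inequality, this changes the first expectation by at most $2\e$. For the stopped process, Girsanov's theorem bounds the difference by $\E|M(u)-1|$. Since $M(u)^2\le e^{\e^2}M(2u)$, this is at most $(e^{\e^2}-1)^{1/2}\le2\e$.
\end{proof}

\section{Main Results}\label{sec:main}
We first show that the corrected average tracks the Gibbs measure, and then pass to the individual agents. For large $k$, the noise variance and the inverse temperature of step $k$ in \eqref{eq:z} are
\[
\Delta_k=\frac{\gamma_k^2}{N},\qquad b_k=\frac{2\alpha_k}{\Delta_k}=\kappa\log\log k,\qquad\text{where }\kappa=\frac{2Nc_\alpha}{c_\gamma^2}.
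\]

\begin{lemma}\label{lm:track}
If $c_\gamma^2/(Nc_\alpha)>C_0$, then $\E f(\z_t)-\mu_{b_t}(f)\to0$ for every measurable $f$ with $|f|\le1$.
\end{lemma}
\begin{proof}
The hypothesis says that $\kappa C_0/3<2/3$. Choose $h>C_0/3$ and $\theta$ with
\[
\kappa h<\theta<2/3 .
\]
For large $t$, put $\ell=\log t$, $b=b_t=\kappa\log\ell$, and $m=\lceil te^{-\ell^\theta}\rceil\ge\sqrt t$. For $m\le k\le t$ let $s_k=\sum_{j=m}^{k-1}\Delta_j$, and let $T=s_t$. Since $\ell-\ell^\theta\le\log k\le\ell$ and $\Delta_k=2c_\alpha/(kb_k)$,
\begin{equation}\label{eq:window}
0\le b-b_k\le C\ell^{\theta-1},\qquad T\sim2c_\alpha\ell^\theta/b .
\end{equation}

\emph{Step 1: Interpolation.}
Define $W$ on $[0,T]$ by $W_0=0$ and $W_{s_{k+1}}-W_{s_k}=\gamma_k\ow_k$, filling in with Brownian bridges independent of each other and of the algorithm. For $s\in[s_k,s_{k+1})$, set
\[
\cF_s=\cH_k\vee\sigma(W_v:v\le s),\qquad D_s=b_k\big(\nabla U(\z_k)+\vr_k\big).
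\]
The increment $\gamma_k\ow_k$ has law $\mathcal N(0,\Delta_kI_d)$ and is independent of $\cF_{s_k}$, so $W$ is an $(\cF_s)$-Brownian motion. The step process $D$ is adapted, because $\z_k$ and $\vr_k$ are $\cH_k$-measurable. By Lemma~\ref{lm:z}, the process
\[
Z_s=\z_m-\frac12\int_0^sD_v\,dv+W_s
\]
satisfies $Z_{s_k}=\z_k$, and $\|Z_s-\z_k\|_2\le C(\alpha_k+\gamma_k)\le Ck^{-1/2}$ on $[s_k,s_{k+1})$.

\emph{Step 2: Change of measure.}
Let $X$ run without drift for time $1/\ell$, which gives it a density, and at the fixed inverse temperature $b$ afterwards:
\[
X_s=\z_m-\frac b2\int_0^s\mathbf 1_{\{v\ge1/\ell\}}\nabla U(X_v)\,dv+W_s .
\]
As $\nabla U$ is Lipschitz, this equation has a unique solution for every continuous driving path, and $X_T=\Phi(\z_m,W)$ with $\Phi$ continuous. The process $Z$ solves the same equation driven by $W+\int_0^\cdot u_sds$, where
\[
2u_s=b\,\mathbf 1_{\{s\ge1/\ell\}}\nabla U(Z_s)-D_s .
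\]
For $s<1/\ell$ we have $\|u_s\|_2\le Cb$. For $s\ge1/\ell$ in $[s_k,s_{k+1})$,
\[
2u_s=b\big(\nabla U(Z_s)-\nabla U(\z_k)\big)-b_k\vr_k+(b-b_k)\nabla U(\z_k).
\]
There, Step~1, Lemma~\ref{lm:z}, and \eqref{eq:window} give $\|u_s\|_2\le C(bt^{-\eta/2}+\ell^{\theta-1})\le C\ell^{\theta-1}$. Because $\theta<2/3$,
\[
\E\int_0^T|u_s|^2ds\le C\big(b^2/\ell+\ell^{3\theta-2}\big)\to0 .
\]
Lemma~\ref{lm:girsanov} with $F=f\circ\Phi$ now shows that $\E f(\z_t)-\E f(X_T)\to0$.

\emph{Step 3: Mixing.}
Fix $R$ and condition on $\z_m=x$, with $|x|\le R$. Then $X_{1/\ell}$ has law $\mathcal N(x,I_d/\ell)$. For large $t$, the density of this law with respect to $\mu_b$ at any point $y$ is at most
\[
C\ell^{d/2}\exp\big(bU(y)-\ell|y-x|^2/2\big)\le\ell^{C_R},
\]
since $\int e^{-bU}\le C$, $U(y)\le C(1+R^2+|y-x|^2)$, and $b=\kappa\log\ell$. Use the Markov property, and then \eqref{eq:mix} with the constant $\Lambda=Cbe^{hb}=Cb\,\ell^{\kappa h}$ of Lemma~\ref{lm:poincare}. Because $\theta>\kappa h$,
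\[
\big|\E[f(X_T)\mid\z_m=x]-\mu_b(f)\big|
\le\ell^{C_R}\big\|P^b_{T-1/\ell}f-\mu_b(f)\big\|_{L^2(\mu_b)}
\le\ell^{C_R}\exp\big(-c\,\ell^{\theta-\kappa h}/b^2\big)\to0 .
\]
By Lemma~\ref{lm:z}, $\P(|\z_m|>R)\le C/R^2$. Hence $\limsup_{t}|\E f(X_T)-\mu_b(f)|\le C/R^2$, and we let $R\to\infty$.
\end{proof}

We can now state and prove \cite[Theorem~2]{SKPM}, with the factor $N$ restored.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{a:lip}--\ref{a:weights} hold, as they do under Assumptions 1--11 of \cite{SKPM}, and that $c_\gamma^2/(Nc_\alpha)>C_0$. Then for every initial state $\x_0$, every agent $n$, and every bounded continuous $f:\R^d\to\R$,
\[
\lim_{t\to\infty}\E f(\x_n(t))=\pi(f).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:track} and Assumption~\ref{a:pi}, $\z_t$ converges in law to $\pi$. By Lemma~\ref{lm:z}, $\x_n(t)-\z_t\to0$ in probability, so $\x_n(t)$ has the same limit law.
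\end{proof}

Since $\pi$ is carried by the global minimizers of $U$, each agent approaches that set in probability. The following example, which is not part of the proof, justifies the change in the cooling condition.

\begin{example}[The Factor $N$ Cannot Be Dropped]\label{ex:N}
Let $d=1$. Take a smooth $U\ge0$ that vanishes only at $2$, equals $1+x^2/2$ on $[-1,1]$, and equals $x^2$ for large $|x|$. Then $\pi=\delta_2$. Let $U_n=U$ and $\bz_t=0$, and let $L_t=L$ be the Laplacian of the complete graph. Take $c_\alpha=1$, $c_\beta=1/N$, $\tau_\beta=1/4$, and any fixed $c_\gamma$ with $c_\gamma^2>C_0$. All the printed hypotheses of \cite[Theorem~2]{SKPM} hold, for every $N$. We show that its conclusion fails for large $N$.

Let $t_0\ge16$ be large. While all agents lie in $[-1,1]$, the update for $t\ge t_0$ is
\[
\x_{t+1}=Q_t\x_t+\gamma_t\w_t,\qquad Q_t=(1-1/t)I-\beta_tL .
\]
The matrix $Q_t$ has nonnegative entries and row sums less than $1$. Let $\y_t$ solve this linear recursion for all $t\ge t_0$, starting from $\y_{t_0}=0$.

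The average satisfies $t\,\oy_{t+1}=\sum_{k=t_0}^tk\gamma_k\ow_k$. As a process, this has the law of $N^{-1/2}W_{\sigma_t}$, where $W$ is a Brownian motion and $\sigma_t=\sum_{k=t_0}^tk^2\gamma_k^2\le c_\gamma^2t^2/\log\log t$. By the law of the iterated logarithm,
\[
\sup_{t\ge16}\ \frac1t\max\big\{|W_s|:s\le c_\gamma^2t^2/\log\log t\big\}<\infty\quad\text{a.s.}
\]
This variable depends on neither $N$ nor $t_0$. We may therefore fix $N$ so large that $\P(\sup_t|\oy_t|>1/3)\le1/4$ for every $t_0$.

Each $\y_n(t)-\oy_t$ is a centered Gaussian variable. Its standard deviation vanishes at $t_0$ and satisfies the final bound in \eqref{eq:a} with $c=1$ and $C=c_\gamma$. By the induction following \eqref{eq:a}, it is at most $2c_\gamma t^{-1/4}$. So for $t_0$ large,
\[
\P\Big(\sup_{n,t}|\y_n(t)-\oy_t|>1/3\Big)\le2N\sum_{t\ge t_0}e^{-\sqrt t/(72c_\gamma^2)}\le1/4 .
\]
Thus $\y_t\in[-2/3,2/3]^N$ for all $t\ge t_0$ with probability at least $1/2$. The independent event $\x_{t_0}\in[-1/3,1/3]^N$ has positive probability, since $\gamma_{t_0-1}>0$. On the intersection, induction gives
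\[
\x_t=\y_t+Q_{t-1}\cdots Q_{t_0}\x_{t_0}\in[-1,1]^N\qquad\text{for all }t\ge t_0 .
\]
Hence $\x_n(t)$ does not converge in law to $\delta_2$.
\end{example}

\section{Conclusions}
The paper derived the convergence of distributed annealing from two second-moment recursions, a Poincar\'e inequality, and one change of measure. Almost sure consensus rates and earlier annealing theorems were not needed. The proof also accounts for the cooling condition. The final window must be long enough for the diffusion to mix ($\theta>\kappa C_0/3$) and short enough for the temperature to be frozen ($\theta<2/3$). Such a $\theta$ exists exactly when $c_\gamma^2/(Nc_\alpha)>C_0$.

\end{document}
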